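# Tight Bounds on the Bias of State Tomography with Limited Entanglement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimators that must output a density matrix but need to be accurate only on average. Each measurement acts on at most $k$ copies of a $d$-dimensional state $\rho$, and measurements may be chosen adaptively. We prove that bringing the *mean* output within trace distance $\varepsilon$ of $\rho$ takes

$$\Theta\Big(\frac1\varepsilon\max\Big\{\frac{d^3}{\sqrt{1+\varepsilon k}},\,d^2\Big\}\Big)$$

copies, for every $k$ and every $2^{-d}\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a small absolute constant. At small constant accuracy, this equals the cost of full tomography determined in [KLMR26]. Thus preparing one approximate copy of $\rho$ from measurement data is as hard as learning $\rho$. We also show that, for small $\varepsilon$, the lower bound of [KLMR26] already holds for estimating one column of $\rho$ to root-mean-square error $\varepsilon/d$, even if the column is chosen after the data are seen.

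The main ingredient is a bound on the observed information about one column. It holds for every measurement outcome and every direction, and it is governed by the number of rows of a Young diagram.

## 1 Introduction

State tomography asks for a classical estimate $\widehat\rho$ of an unknown state $\rho$ on $\mathbb C^d$. Reaching trace distance $\varepsilon$ takes order $d^2/\varepsilon^2$ copies with unrestricted measurements [HHJWY17, OW16], and order $d^3/\varepsilon^2$ with single-copy measurements [CHLLS23]. In [KLMR26], Keskin, Luo, Majid, and Radzihovsky showed that measurements on at most $k$ copies require

$$n\gtrsim\frac{d^3}{\varepsilon^2\sqrt{\min\{k,d^2\}}}\tag{1}$$

copies for small $\varepsilon$, matching the algorithm in [PSW26]. Here $\lesssim$, $\gtrsim$, and $\asymp$ hide absolute constants.

That algorithm averages unbiased estimates, which may have negative eigenvalues. As noted in [KLMR26], negativity cannot be avoided: an estimator whose output is always a state has nonzero bias on some input. We call such an estimator *proper*. The observation leaves open how large the bias must be.

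Small bias is a weak requirement. For a probability distribution, a point mass at one sample is proper and unbiased. For a quantum state, one copy gives an unbiased Hermitian estimate. A proper estimator with small bias may output a pure state far from $\rho$, and so need not reveal the order $d^2$ nats on which the proof of (1) rests. We therefore ask:

> *How many copies does a proper estimator need in order to have small bias, if it measures at most $k$ copies at a time?*

### 1.1 Our Results

We answer this question up to constant factors for all $k$, when the bias lies between $2^{-d}$ and a small constant. Write $D_{\rm tr}(\rho,\rho')=\frac12\|\rho-\rho'\|_1$. An unmarked norm is the Euclidean norm of a vector or the operator norm of a matrix.

**Definition 1.1 (Measurements with limited entanglement).** A *$k$-block protocol* proceeds in rounds, each applying a POVM to at most $k$ unused copies. The POVM, its number of copies, and the decision to stop may depend on earlier outcomes and on private randomness. Only classical information passes between rounds, and at most $n$ copies are used in total.

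A *$k$-separable measurement* on $n=Nk$ copies is a POVM $E_y\,\nu(dy)$ in which every $E_y$ is a tensor product of positive semidefinite operators on $N$ fixed blocks of $k$ copies.

The first model is that of [KLMR26]. Our lower bounds hold in both.

**Problem 1.2 (Proper estimation with small bias).** Output a state $\widehat\rho$ such that $D_{\rm tr}(\mathbb E_\rho\widehat\rho,\rho)\le\varepsilon$ for every input $\rho$.

Equivalently, the goal is to measure the copies, keep only a classical record, and later prepare one system whose state is $\varepsilon$-close to $\rho$.

**Theorem 1.3 (Lower bound for small bias).** *There is an absolute constant $\varepsilon_0>0$ such that, for every $k\ge1$ and $2^{-d}\le\varepsilon\le\varepsilon_0$, any $k$-block protocol or $k$-separable measurement that solves Problem 1.2 has*

$$n\gtrsim\frac1\varepsilon\max\Big\{\frac{d^3}{\sqrt{1+\varepsilon k}},\,d^2\Big\}.\tag{2}$$

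**Theorem 1.4 (Matching protocol).** *For every $d\ge2$, $k\ge1$, and $2^{-d}\le\varepsilon\le1$, some $k$-block protocol solves Problem 1.2 with at most a constant times the number of copies in (2).*

The dependence on $k$ differs from (1). Joint measurements give only a constant factor when $k\le1/\varepsilon$, and the unrestricted rate requires $k\gtrsim d^2/\varepsilon$.

Theorem 1.3 also applies to classical shadows that are required to be states.

**Corollary 1.5 (Proper classical shadows).** *Let $2^{-d}\le\varepsilon\le\varepsilon_0$. Suppose a $k$-block protocol outputs a state $\widehat\rho$ such that, for every $\rho$ and each fixed $0\preceq O\preceq I$,*

$$\Pr\big[\,|\operatorname{Tr}O(\widehat\rho-\rho)|>\varepsilon/2\,\big]\le\varepsilon/2 .$$

*Then (2) holds.*

Indeed, the hypothesis gives $|\operatorname{Tr}O(\mathbb E\widehat\rho-\rho)|\le\varepsilon$ for every such $O$. At constant accuracy and confidence, shadows that need not be states use $O(d)$ single-copy measurements [HKP20], or $O(d^{2/3})$ copies measured jointly [PSW26]. For a small enough constant, requiring a state raises these costs to order $d^3$ and $d^2$.

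The same proof shows that (1), with its dependence on $\varepsilon$, is already necessary for a single column.

**Theorem 1.6 (One column of the protocol's choice).** *There is an absolute constant $\varepsilon_1>0$ such that the following holds for $d\ge2$, $k\ge1$, and $0<\varepsilon\le\varepsilon_1$. Suppose a $k$-block protocol or $k$-separable measurement outputs a unit vector $x$ and a vector $w$ with*

$$\mathbb E_\rho\|\rho x-w\|^2\le\varepsilon^2/d^2\qquad\text{for every state }\rho .$$

*Then (1) holds.*

In particular, (1) is necessary for finding any one approximate eigenpair of $\rho$ with this mean-square residual. Theorem 1.6 is tight. By [PSW26, Theorem 1.4], averaging their block estimates gives $\mathbb E\|\widetilde\rho-\rho\|_F^2\lesssim d^2/(n\sqrt{\min\{k,d^2\}})$. One can then output a uniformly random basis vector $x$ and $w=\widetilde\rho x$.

We do not optimize constants, and we do not determine the complexity of Problem 1.2 outside the stated range of $\varepsilon$.

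**Organization.** Section 2 outlines the argument, Section 3 discusses earlier work, and Section 4 collects standard facts. Section 5 derives both lower bounds from two propositions, which are proved in Sections 6 and 7. Section 8 proves the inequality for one block. Section 9 gives the protocol.

## 2 Technical Overview

### 2.1 The Main Theorem from an Uncertainty Bound

First let $\varepsilon$ be a small constant. Take $\rho=(I+H)/d$, where $H$ is a traceless Gaussian Hermitian matrix whose columns have squared norm about $\sigma^2$. A direct calculation gives

$$\mathbb E\operatorname{Tr}\big(\rho\,(H-\sigma^2I)^2\big)\approx\sigma^2-\sigma^4 .$$

A proper estimate is a mixture of pure states $xx^\dagger$. If its bias is small, a vector drawn from this mixture must therefore satisfy

$$\mathbb E\|Hx-\sigma^2x\|^2\approx\sigma^2-\sigma^4 .$$

So the protocol predicts one column of $H$ with less than the prior variance. This is the only use of positivity.

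The van Trees inequality would rule this out for a fixed column. Here $x$ depends on the outcome, so information averaged over outcomes is not enough. We instead integrate by parts under each posterior separately. The posterior variance of $Hx$ is at least roughly

$$\sigma^2-\frac{\sigma^4}{d^2}\,\mathbb E\big[-\Delta_x\log L\mid\text{outcome}\big].$$

Here $L$ is the likelihood and $\Delta_x$ is the Laplacian in the off-diagonal entries of column $x$. We call $-\Delta_x\log L$ the *observed information* about that column. Small bias forces it to be of order $d^2$.

### 2.2 The Observed Information in One Block

The likelihood factors over blocks, so observed information adds. We may assume that each block reports a Young diagram. Suppose the diagram of block $j$ has $h_j$ rows, and let $G_j$ be the unfolded matrix of its outcome, a positive matrix of trace at most $k$. Theorem 8.1 gives

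$$-\Delta_x\log L\lesssim\Big\|\sum_jh_jG_j\Big\|$$

for every outcome and every $x$. Its proof moves the swaps in the second derivative onto an auxiliary register of dimension $h_j$. There, any sum of swaps with a common endpoint is bounded below by $1-h_j$.

### 2.3 Adding the Blocks

Typically $h_j\lesssim\sqrt k$, and $\sum_jG_j$ has mean $n\rho$. We show that $\|\sum_jh_jG_j\|$ is at most of order $n\sqrt k/d$, up to a small multiple of $d^2$. This gives $n\gtrsim d^3/\sqrt k$. There is enough room for a union bound over all directions, so no logarithm is lost.

For smaller $\varepsilon$, we give the hard state weight $a\asymp\varepsilon$ and put the remaining weight on a known vector. In effect, this replaces $n$ by $an$ and $k$ by $ak$.

### 2.4 The Matching Protocol

The protocol first learns $\rho+\eta I$ within a factor of two in the positive semidefinite order, for $\eta\asymp\varepsilon/d$. It then uses this approximation to filter fresh copies and form an unbiased estimate whose error is dominated by $\rho+\eta I$. Adding $\eta I$ makes the estimate positive, at a cost of $d\eta$ in bias.

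## 3 Related Work

**Tomography with limited entanglement.** In [CLL24], Chen, Li, and Liu proved (1) when $k$ is at most a small power of $1/\varepsilon$. In [PSW26], Pelecanos, Spilecki, and Wright gave the upper bound for all $k$, and [KLMR26] supplied the matching lower bound. In [NZ26], Nayak and Zhou independently obtained the rate for every rank. These lower bounds concern the error of the estimate. Averaging $m$ independent proper estimates approximates their mean to trace norm error $\sqrt{d/m}$. At constant accuracy, this reduction from tomography therefore falls short of (2) by a factor of $d$.

**Bias and proper estimation.** In [SKR+15], Schwemmer et al. showed that tomography procedures with physical outputs are necessarily biased. For pure inputs, optimal state estimation gives bias $(d-1)/(n+d)$ [BM99]. In [GPS24], Grier, Pashayan, and Schaeffer proved that proper classical shadows need $\widetilde\Omega(d/\varepsilon)$ copies, by a reduction from pure-state tomography. In [LTHC26], Li, Theil, Harrow, and Chuang separated coherent and measure-and-prepare protocols for producing an eigenstate.

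With unrestricted measurements, the upper bound $O(d^2/\varepsilon)$ is known. It follows by estimating a purification, as in the de Finetti theorem of [CKMR07] and the reduction of [PSTW25]. Our main contribution is the lower bound for limited $k$, which to our knowledge is new even for $k=1$.

**Information inequalities.** The Gaussian prior follows [CHLLS23, CLL24, KLMR26]. The unfolded matrix comes from [CLL24]. Its relation to the score, and the fact that the associated states average to the input, come from [KLMR26], which extends a calculation in [ZH18]. Those papers bound Fisher information summed over all directions and averaged over outcomes. Theorem 8.1 treats each column and each outcome. Our integration by parts is a version of the argument behind the van Trees inequality [GL95].

**Tools from tomography algorithms.** An auxiliary register whose dimension is the number of rows appears in [PSTW25]. Section 9 uses the Gaussian measurement of [NZ26]. Its recursion is modeled on covariance preconditioning [KLSU19] and adaptive tomography [CHLLS23].

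## 4 Preliminaries

### 4.1 Nets and Measurements

We use the inner product $\langle A,B\rangle=\operatorname{Tr}(AB)$ on Hermitian matrices. We write $A^{(i)}$ for $A$ acting on the $i$th tensor factor.

**Fact 4.1 (Nets).** There is a set of at most $81^r\le e^{5r}$ unit vectors in $\mathbb C^r$ over which $\|A\|\le2\max_x|x^\dagger Ax|$ for every Hermitian $A$. A minimal $1/4$-net of the sphere suffices.

**Fact 4.2 (Block protocols are separable).** If $k\le n$, a $k$-block protocol can be simulated by a $2k$-separable measurement on at most $4n$ copies.

*Proof.* Group consecutive rounds, closing a group once it has used at least $k$ copies. Pad each group to $2k$ copies, and pad the number of groups to $\lceil n/k\rceil$. Given the earlier outcomes and the randomness, each group performs one POVM. This POVM has a positive operator density with respect to its normalized trace. The density of the whole transcript is the tensor product of these densities. ∎

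### 4.2 Schur–Weyl Duality

The space $(\mathbb C^r)^{\otimes t}$ is the direct sum of the Schur subspaces $\mathsf{Sp}_\lambda\otimes\mathsf V^r_\lambda$, over Young diagrams $\lambda$ with $t$ boxes and at most $r$ rows. Permutations act on the first factor, and operators $X^{\otimes t}$ act on the second. Weak Schur sampling measures the projectors $\Pi_\lambda$ onto these subspaces. See [GW09].

**Fact 4.3 (Symmetric extension).** Let $\omega$ be a permutation-invariant state supported on a Schur subspace whose diagram has $h$ rows. Then $\omega$ has an extension supported on the symmetric subspace of $(\mathbb C^r\otimes\mathbb C^h)^{\otimes t}$.

*Proof.* By Schur's lemma, $\omega$ is the product of the maximally mixed state on $\mathsf{Sp}_\lambda$ and a state $\omega'$ on $\mathsf V_\lambda^r$. Since $\mathsf{Sp}_\lambda$ has a real orthogonal form, $\mathsf{Sp}_\lambda\otimes\mathsf{Sp}_\lambda$ contains an invariant maximally entangled vector. Tensor it with $\omega'$ and any state on $\mathsf V_\lambda^h$. ∎

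**Fact 4.4 (Sums of swaps [OV96]).** On $(\mathbb C^h)^{\otimes t}$, for $i\notin S$,

$$\sum_{j\in S}\mathsf{Swap}_{ij}\succeq(1-h)I .$$

This sum is a Jucys–Murphy element. Its eigenvalues are contents, column index minus row index, of boxes in diagrams with at most $h$ rows.

For a subspace $V\subseteq\mathbb C^d$, *Schur sampling on $V$* is the following projective measurement on $k$ copies. It finds the set of copies that lie in $V$ and applies weak Schur sampling to them. Let $\mathsf h_V$ be the observable giving the number of rows. For a unit vector $x$, let $\mathsf n_x=\sum_i(xx^\dagger)^{(i)}$.

**Fact 4.5 (Removing one direction).** Let $x\in V$ be a unit vector and $V'=V\cap x^\perp$. Then $\mathsf h_V$, $\mathsf h_{V'}$, and $\mathsf n_x$ commute, and $\mathsf h_V\preceq\mathsf h_{V'}+I$.

*Proof.* The observable $\mathsf h_V$ is constant on each isotypic component of $U(V)$. It is therefore central in the algebra generated by $U(V)$, which contains the other two observables. Also, $\mathsf n_x$ commutes with $U(V')$, and hence with $\mathsf h_{V'}$. By the branching rule [GW09, Chapter 8], a diagram $\lambda$ restricts only to diagrams $\lambda'$ with $\lambda'_i\ge\lambda_{i+1}$. So at most one row is lost. ∎

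Weak Schur sampling on a tensor power returns the Robinson–Schensted–Knuth shape of a random word, whose letters are drawn independently from the spectrum of the state; see [OW16]. The number of rows is the length of the longest strictly decreasing subsequence of that word.

**Fact 4.6 (Number of rows).** Consider $k$ independent, identically distributed symbols, each either a number or a blank. Suppose the expected count of numbers is at most $\mu$. The length $h$ of the longest strictly decreasing subsequence of numbers satisfies

$$\Pr[h\ge m]\le\frac{\mu^m}{(m!)^2},\qquad \mathbb E e^{h}\le\exp\big(\min\{e\mu,4\sqrt\mu\}\big).$$

*Proof.* A given set of $m$ positions holds decreasing numbers with probability at most $(\mu/k)^m/m!$. A union bound gives the first claim. It follows that $\mathbb Ee^h\le\sum_m(e\mu)^m/(m!)^2$, which is at most both $e^{e\mu}$ and $e^{2\sqrt{e\mu}}$. ∎

### 4.3 The Column Laplacian

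Let $x\in\mathbb C^r$ be a unit vector, let $Q_x=I-xx^\dagger$, and let $y_1,\dots,y_{r-1}$ be an orthonormal basis of $x^\perp$. Let $\mathcal F_x$ consist of the $2(r-1)$ matrices

$$\frac{xy_m^\dagger+y_mx^\dagger}{\sqrt2},\qquad \frac{\mathrm i\,(xy_m^\dagger-y_mx^\dagger)}{\sqrt2}.$$

They are orthonormal, Hermitian, and traceless. Expanding gives, for Hermitian $A$,

$$\frac12\sum_{F\in\mathcal F_x}\langle F,A\rangle^2=\|Q_xAx\|^2,\qquad \sum_{F\in\mathcal F_x}F\otimes F=(xx^\dagger\otimes Q_x+Q_x\otimes xx^\dagger)\,\mathsf{Swap}.\tag{3}$$

We define $\Delta_x=\frac12\sum_{F\in\mathcal F_x}\partial_F^2$, where $\partial_F$ is the derivative in direction $F$.

## 5 Proof of the Main Lower Bounds

For a block protocol, we may replace $k$ by $\min\{k,n\}$, which only strengthens the claims. By Fact 4.2, it then suffices to treat a $k$-separable measurement on $n=Nk$ copies. Any randomness in the output is included in the outcome $y$.

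**The prior.** Let $V\subseteq\mathbb C^d$ have dimension $r\ge2$. We use two settings. In one, $V=\mathbb C^d$ and $a=1$. In the other, $V=e_0^\perp$ for a unit vector $e_0$, and $0<a<1$. Put $\mu=ka$.

Fix $0<\sigma\le1/32$. Let $\gamma$ be the centered Gaussian law on traceless Hermitian operators on $V$ with variance $v=\sigma^2/r$ in each orthonormal coordinate. For $\|H\|\le1/2$, define

$$\rho_H=(1-a)\,e_0e_0^\dagger+\frac ar(I_V+H),$$

omitting the first term when $a=1$. Let $\chi(H)=\min\{1,\max\{0,2-4\|H\|\}\}$. This cutoff equals one when $\|H\|\le1/4$ and vanishes when $\|H\|\ge1/2$. Each $x^\dagger Hx$ with $\|x\|=1$ has variance at most $v$, so Fact 4.1 gives

$$\beta:=\gamma\{\|H\|\ge1/4\}\le2\cdot81^re^{-1/(128v)}\le e^{-3r}.\tag{4}$$

**The unfolded matrices.** Schur sampling on $V$ commutes with every $\rho_H^{\otimes k}$. We may thus perform it first in each block and append the results to $y$. This preserves separability and the law of the original outcome.

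Suppose block $j$ has $t_j$ copies in $V$ and a diagram with $h_j$ rows. After discarding zero effects, the likelihood has the form

$$L_y(H)=\operatorname{Tr}(E_y\rho_H^{\otimes n})=\prod_{j=1}^N\operatorname{Tr}\big(E_{y,j}(I_V+H)^{\otimes t_j}\big).\tag{5}$$

Here $E_{y,j}\succeq0$ is nonzero, is supported on the reported Schur subspace, and absorbs the constant factors.

With $R=\rho_H^{\otimes n}$, define the product state

$$\omega_y=\frac{R^{1/2}E_yR^{1/2}}{L_y(H)}=\bigotimes_j\omega_{y,j}.$$

Completeness of the POVM gives $\mathbb E_H\,\omega_y=R$, where $\mathbb E_H$ averages over the outcome on input $\rho_H$. Let $G_j$ be the sum of the one-copy marginals of $\omega_{y,j}$ over its $t_j$ copies in $V$. Set

$$\Gamma=\sum_jh_jG_j,\qquad\Gamma_b=\sum_j\min\{h_j,b\}\,G_j .$$

These matrices depend on $y$ and $H$. We always have $\Gamma_r=\Gamma$ and $\|\Gamma\|\le rn$.

**Proposition 5.1 (Posterior uncertainty in every column).** *For every outcome $y$, unit vector $x\in V$, and vector $w\in V$,*

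$$\int\chi^2\|Hx-w\|^2L_y\,d\gamma\ \ge\ \int\chi^2\big((r-1)v-4v^2\|\Gamma\|\big)L_y\,d\gamma-7v\int_{1/4\le\|H\|\le1/2}L_y\,d\gamma .$$

**Proposition 5.2 (Information from all blocks).** *Fix $H$ with $\|H\|\le1/2$, an integer $1\le b\le r$, and $s\ge0$. With probability at least $1-e^{-s}$ over the outcome,*

$$\|\Gamma_b\|\le\frac{6na}{r}\min\{1+4\sqrt\mu,\,b\}+2b(5r+s).$$

Below, $\mathcal E[Z]$ abbreviates $\int\chi^2\,\mathbb E_H[Z]\,d\gamma$.

*Proof of Theorem 1.3.* Take $r=d-1$, $\sigma=1/32$, and $a=8\varepsilon/\sigma^4$. For small enough $\varepsilon_0$, we have $a\le1/2$. Since $2^{-d}\le\varepsilon_0$, we may also assume that $r$ exceeds any required absolute constant.

*Small bias requires large information.* Let $T$ be the compression of $\widehat\rho$ to $V$. Then $T\succeq0$, $\operatorname{Tr}T\le1$, and $\mathbb E_H\operatorname{Tr}T\le a+\varepsilon\le2a$. Put

$$O_H=(r-1)v\,I_V-(H-\sigma^2I_V)^2 .$$

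Apply Proposition 5.1 to each vector $x$ in an eigenbasis of $T$, with $w=\sigma^2x$. Weighting by the nonnegative eigenvalues and integrating over $y$ gives

$$4v^2\,\mathcal E\big[\|\Gamma\|\operatorname{Tr}T\big]\ge\mathcal E[\operatorname{Tr}(TO_H)]-7v\beta.\tag{6}$$

Since $\operatorname{Tr}H=0$,

$$\operatorname{Tr}\big((I_V+H)(H-\sigma^2I_V)^2\big)=(1-2\sigma^2)\operatorname{Tr}H^2+\operatorname{Tr}H^3+r\sigma^4 .$$

The cubic term integrates to zero against $\chi^2d\gamma$ by symmetry, and $\int\chi^2\operatorname{Tr}H^2\,d\gamma\le r\sigma^2$. Hence, for large $r$,

$$\begin{aligned}\int\chi^2\operatorname{Tr}(\rho_HO_H)\,d\gamma&\ge a\Big((1-\beta)(1-1/r)\sigma^2-(1-2\sigma^2)\sigma^2-\sigma^4\Big)\\&\ge a\big(\sigma^4-(\beta+1/r)\sigma^2\big)\ge\tfrac34a\sigma^4=6\varepsilon .\end{aligned}$$

On the support of $\chi$ we have $\|O_H\|\le1$, so the bias guarantee gives $\mathcal E[\operatorname{Tr}(TO_H)]\ge4\varepsilon$. By (4), $7v\beta\le2^{-d}\le\varepsilon$. Thus (6) yields

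$$\mathcal E\big[\|\Gamma\|\operatorname{Tr}T\big]\ge\frac{3\varepsilon}{4v^2}=\frac3{32}ar^2.\tag{7}$$

*Few copies give little information.* Suppose that

$$na\le c\max\{r^2,\ r^3/\sqrt{1+\mu}\}$$

for a small absolute constant $c$. Since $\mu\le na$, either value of the maximum implies

$$\mu\le c^{2/3}r^2,\qquad na\sqrt{1+\mu}\le2cr^3 .$$

Take $b=\lceil r/2000\rceil\le r/1000$ and $s=5r$ in Proposition 5.2. Except with probability $e^{-5r}$,

$$\|\Gamma_b\|\le(60c+1/50)\,r^2\le r^2/32 .$$

By Fact 4.6, the probability that some $h_j$ exceeds $b$ is at most

$$\frac{N\mu^{b+1}}{(b!)^2}\le na\Big(\frac{e^2\mu}{b^2}\Big)^b\le r^3e^{-5r},$$

provided $c$ is small enough. Outside these two events, $\|\Gamma\|\le r^2/32$. Therefore, for every $\|H\|\le1/2$,

$$\mathbb E_H\big[\|\Gamma\|\operatorname{Tr}T\big]\le2a\cdot\frac{r^2}{32}+rn\cdot2r^3e^{-5r}\le\frac{ar^2}{16}+a .$$

The last step holds for large $r$ because $n\le r^3/a\le4^dr^3a$. This contradicts (7). Since $a\asymp\varepsilon$ and $r\asymp d$, we obtain (2). ∎

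*Proof of Theorem 1.6.* Take $r=d$, $a=1$, and $\sigma=4\varepsilon$, with $\varepsilon_1\le1/128$. For $w'=dw-x$, we have $Hx-w'=d(\rho_Hx-w)$. Apply Proposition 5.1 to $(x,w')$ and integrate over $y$:

$$\varepsilon^2\ge(1-\beta)(d-1)v-7v\beta-4v^2\,\mathcal E\|\Gamma\|\ge5\varepsilon^2-4v^2\,\mathcal E\|\Gamma\| .$$

Here we used $(d-1)v\ge8\varepsilon^2$ and $\beta\le e^{-6}$. Thus $\mathcal E\|\Gamma\|\ge d^2/(256\varepsilon^2)$.

On the other hand, integrating the tail in Proposition 5.2 with $b=d$ gives

$$\mathcal E\|\Gamma\|\le\frac{30n}{d}\min\{\sqrt k,d\}+11d^2 .$$

For small enough $\varepsilon_1$, these two bounds imply (1). ∎

## 6 The Posterior Uncertainty in One Column

*Proof of Proposition 5.1.* Let $\|H\|\le1/2$ and $X=I_V+H$, so that $\|X^{-1}\|\le2$. Apply the block inequality (Theorem 8.1) to each nonconstant factor in (5). Summing gives

$$-\Delta_x\log L_y\le\|X^{-1}\|\;x^\dagger X^{-1/2}\,\Gamma\,X^{-1/2}x\le4\|\Gamma\|.\tag{8}$$

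Write $d\pi=L_y\,d\gamma$. On $\{\|H\|<1\}$, its density is proportional to $e^{-\Psi}$, where

$$\Psi=\frac{\|H\|_F^2}{2v}-\log L_y$$

is smooth. Let $M$ be the mean of $H$ under the normalized weight $\chi^2d\pi$. Then $\|M\|\le1/2$, and the left side of the proposition is smallest when $w=Mx$.

Fix $F\in\mathcal F_x$. Write $\partial=\partial_F$ and $z_F=\langle F,H-M\rangle$. Integration by parts gives $\int f\,\partial\Psi\,d\pi=\int\partial f\,d\pi$ for every Lipschitz $f$ supported in $\{\|H\|\le1/2\}$. Using this with $f=\chi^2\partial\Psi$ and with $f=\chi^2z_F$, we obtain

$$\begin{aligned}0&\le\int\big(v\chi\,\partial\Psi-v\,\partial\chi-\chi z_F\big)^2d\pi\\&=\int\Big(\chi^2\big(v^2\partial^2\Psi-2v+z_F^2\big)+v^2(\partial\chi)^2-2v\chi z_F\,\partial\chi\Big)d\pi .\end{aligned}$$

Substitute $\partial^2\Psi=1/v-\partial^2\log L_y$, sum over $F$, and divide by two. By (3),

$$\int\chi^2\|Q_x(H-M)x\|^2d\pi\ge\int\chi^2\big((r-1)v+v^2\Delta_x\log L_y\big)d\pi-\int B\,d\pi,$$

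where

$$B=\frac{v^2}2\sum_F(\partial_F\chi)^2+v\sum_F|z_F\,\partial_F\chi| .$$

The function $B$ vanishes outside $\{1/4\le\|H\|\le1/2\}$. On this set, $\sum_Fz_F^2\le2\|H-M\|^2\le2$. Also $\sum_F(\partial_F\chi)^2\le16$ almost everywhere, because $\chi$ is $4$-Lipschitz in Frobenius norm. Hence $B\le8v^2+4\sqrt2\,v\le7v$.

Finally, use $\|(H-M)x\|\ge\|Q_x(H-M)x\|$ and (8). ∎

## 7 Separable Measurements and the Sum over Blocks

We bound $x^\dagger\Gamma_bx$ for fixed $x$ and then take a union bound. Jensen's inequality removes all dependence on the measurement.

*Proof of Proposition 5.2.* Fix a unit vector $x\in V$, and let $V'=V\cap x^\perp$. On one block, define the observable

$$A=\min\{\mathsf h_{V'}+1,\,b\}\;\mathsf n_x .$$

The state $\omega_{y,j}$ is supported where $\mathsf h_V=h_j$. Fact 4.5 therefore gives

$$\min\{h_j,b\}\,x^\dagger G_jx\le\operatorname{Tr}(\omega_{y,j}A).$$

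By Jensen's inequality and $\mathbb E_H\,\omega_y=\rho_H^{\otimes n}$,

$$\mathbb E_H\,e^{x^\dagger\Gamma_bx/b}\le\mathbb E_H\operatorname{Tr}\big(\omega_y\,(e^{A/b})^{\otimes N}\big)=\big(\operatorname{Tr}\rho_H^{\otimes k}e^{A/b}\big)^N.\tag{9}$$

To measure $A$, project each copy onto $x$, $V'$, or $V^\perp$, and apply weak Schur sampling to the copies in $V'$. In the word description, each symbol is one of the following:

- a star, with probability $p=x^\dagger\rho_Hx\le3a/(2r)$;
- a number, with total probability $a-p$;
- a blank, with probability $1-a$.

Then $\mathsf n_x$ counts the stars, and $\mathsf h_{V'}$ is the length of the longest strictly decreasing subsequence of numbers.

Replace each star by an independent symbol conditioned not to be a star. The new word is independent of the number of stars. Its longest decreasing subsequence has length $h^*\ge\mathsf h_{V'}$. Each new symbol is a number with probability $(a-p)/(1-p)\le a$, so Fact 4.6 gives $\mathbb Ee^{h^*}\le e^{4\sqrt\mu}$.

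For $0\le\theta\le1$, the binomial count of stars has moment generating function at most $e^{2kp\theta}$. Condition on $h^*$ and take $\theta=\min\{h^*+1,b\}/b$. With $\alpha=3\mu/(rb)$, this gives

$$\operatorname{Tr}\rho_H^{\otimes k}e^{A/b}\le\mathbb E\,e^{\alpha\min\{h^*+1,b\}}\le e^{\alpha\min\{1+4\sqrt\mu,\,b\}} .$$

In the last step, the bound $e^{\alpha b}$ is immediate. If $\alpha\le1$, the other bound follows from $\mathbb Ee^{\alpha h^*}\le(\mathbb Ee^{h^*})^\alpha$. If $\alpha>1$, then $b^2\le rb<3\mu$, so the minimum on the right equals $b$.

By (9), $N\mu=na$, and Markov's inequality,

$$\Pr\Big[x^\dagger\Gamma_bx>\frac{3na}r\min\{1+4\sqrt\mu,b\}+b(5r+s)\Big]\le e^{-5r-s}.$$

A union bound over the net in Fact 4.1 completes the proof. ∎

## 8 Observed Information of a Block Measurement

**Theorem 8.1 (Observed information about one column).** *Let $E\succeq0$ be a nonzero operator on $(\mathbb C^r)^{\otimes t}$, $t\ge1$, supported on a Schur subspace whose diagram has $h$ rows. For $X\succ0$, put*

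$$f(X)=\operatorname{Tr}(EX^{\otimes t}),\qquad\omega=\frac{(X^{1/2})^{\otimes t}E\,(X^{1/2})^{\otimes t}}{f(X)},$$

*and let $G$ be the sum of the one-copy marginals of $\omega$. Then, for every unit vector $x$,*

$$-\Delta_x\log f(X)\le h\,\|X^{-1}\|\;x^\dagger X^{-1/2}GX^{-1/2}x .$$

The dependence on $h$ is of the right order. For $f=\det$ and $X=I$, the left side is $r-1$ and the right side is $r$.

Averaging $E$ over permutations changes neither $f$ nor $G$, so we assume that $\omega$ is permutation invariant. Put $\xi=X^{-1/2}x$ and $\kappa=\|X^{-1}\|$. For Hermitian $B$, define the real linear functional

$$\Phi(B)=\sum_{i\ne j}\operatorname{Tr}\big((\xi\xi^\dagger)^{(i)}B^{(j)}\,\mathsf{Swap}_{ij}\,\omega\big).$$

**Lemma 8.2 (Two lower bounds on the swap term).**

1. *If $0\preceq B\preceq\kappa I$, then $\Phi(B)\ge-\kappa(h-1)\,\xi^\dagger G\xi$.*
2. *For every vector $z$, $\Phi(zz^\dagger)\ge|\xi^\dagger Gz|^2-\|z\|^2\,\xi^\dagger G\xi$.*

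We deduce the theorem first.

*Proof of Theorem 8.1.* Write $\widetilde F=X^{-1/2}FX^{-1/2}$. The product rule gives

$$\frac{\partial_Ff}{f}=\operatorname{Tr}(\widetilde FG),\qquad\frac{\partial_F^2f}{f}=\sum_{i\ne j}\operatorname{Tr}\big(\widetilde F^{(i)}\widetilde F^{(j)}\omega\big).$$

Let $C=X^{-1/2}Q_xX^{-1/2}$, so that $0\preceq C\preceq\kappa I$, and let $q=\xi^\dagger GCG\xi$. Summing over $F\in\mathcal F_x$ and using both identities in (3) yields

$$-\Delta_x\log f=q-\Phi(C).$$

Set $z=CG\xi/\sqrt q$, or $z=0$ if $q=0$. Then $|\xi^\dagger Gz|^2=q$. Cauchy–Schwarz gives $zz^\dagger\preceq C$, and hence $\|z\|^2\le\kappa$. By Lemma 8.2,

$$\Phi(C)=\Phi(zz^\dagger)+\Phi(C-zz^\dagger)\ge q-\kappa\,\xi^\dagger G\xi-\kappa(h-1)\,\xi^\dagger G\xi .$$

Therefore $-\Delta_x\log f\le\kappa h\,\xi^\dagger G\xi$. ∎

*Proof of Lemma 8.2.* For the first claim, $B/\kappa$ is a convex combination of orthogonal projectors. It thus suffices to show $\Phi(P)\ge(1-h)\,\xi^\dagger G\xi$ for a projector $P$.

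Let $\widetilde\omega$ be the extension from Fact 4.3, and let $\mathsf{Swap}'_{ij}$ swap the auxiliary copies of $\mathbb C^h$. Since $\widetilde\omega$ is supported on the symmetric subspace, $\mathsf{Swap}_{ij}\,\widetilde\omega=\mathsf{Swap}'_{ij}\,\widetilde\omega$. Hence

$$\Phi(P)=\sum_i\operatorname{Tr}\Big((\xi\xi^\dagger)^{(i)}\Big[\sum_{j\ne i}P^{(j)}\,\mathsf{Swap}'_{ij}\Big]\,\widetilde\omega\Big).$$

On each joint eigenspace of the projectors $P^{(j)}$ with $j\ne i$, the bracket is a sum of the kind in Fact 4.4. So the bracket is at least $(1-h)I$. It also commutes with the positive operator $(\xi\xi^\dagger)^{(i)}$, since the two act on different registers. Summing over $i$ proves the first claim.

For the second, let $A=\sum_j(z\xi^\dagger)^{(j)}$. Using $\xi z^\dagger\otimes z\xi^\dagger=(\xi\xi^\dagger\otimes zz^\dagger)\,\mathsf{Swap}$, we have

$$\Phi(zz^\dagger)+\|z\|^2\,\xi^\dagger G\xi=\operatorname{Tr}(A^\dagger A\,\omega)\ge|\operatorname{Tr}(A\omega)|^2=|\xi^\dagger Gz|^2 .\qquad∎$$

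## 9 A Protocol with Optimal Bias

For $p>0$, let

$$\phi(p)=\frac1p\Big(d^2+\frac{d^3}{\sqrt{1+kp}}\Big).$$

**Lemma 9.1 (Estimating a filtered state).** *Given $0<p\le d$ and a matrix $K$ with $\|K\|\le1$, there is a $k$-block protocol on $O(\phi(p))$ copies whose Hermitian output $\widetilde\tau$ has mean $\tau=K\rho K^\dagger$. If $\|\tau\|\le p/d$, then*

$$\Pr\Big[\|\widetilde\tau-\tau\|>\frac{up}{12d}\Big]\le e^{-10ud}\qquad\text{for all }u\ge1 .$$

*Proof of Theorem 1.4.* Put $\eta_i=2^{-i}$ and $\rho_i=\rho+\eta_iI$. Let $m$ be the least integer with $d\eta_m\le\varepsilon/2$. Then $d\eta_m>\varepsilon/4$ and $m\le3d$. Call a matrix $S_i$ *good* if $\rho_i\preceq S_i\preceq2\rho_i$. The matrix $S_0=2I$ is good.

In stage $i=0,\dots,m$, stop and output $I/d$ unless $S_i\succeq\eta_iI$. Otherwise, apply Lemma 9.1 to fresh copies, with $K=\sqrt{\eta_i}\,S_i^{-1/2}$ and $p=d\eta_i$. Set $\widetilde\rho_i=K^{-1}\widetilde\tau K^{-1}$, which has mean $\rho$ given the past.

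If $S_i$ is good, then $\|\tau\|\le\eta_i$. For $u\ge1$, except with probability $e^{-10ud}$,

$$\pm(\widetilde\rho_i-\rho)\preceq\frac u{12}S_i.\tag{10}$$

For $u=1$, the right side is at most $\rho_{i+1}/3$. In that case $S_{i+1}=\frac32(\widetilde\rho_i+\eta_{i+1}I)$ is good. So the protocol reaches a good $S_m$ except with probability $me^{-10d}$.

After stage $m$, form

$$\overline\rho=\widetilde\rho_m+(1-\operatorname{Tr}\widetilde\rho_m)\frac{S_m}{\operatorname{Tr}S_m},\qquad\rho'=\frac{\overline\rho+\eta_mI}{1+d\eta_m}.$$

Both have trace one. Output $\rho'$ if it is positive semidefinite, and $I/d$ otherwise.

Condition on a good $S_m$. Then $\mathbb E\overline\rho=\rho$, so $D_{\rm tr}(\mathbb E\rho',\rho)\le d\eta_m$. Let $U$ be the least $u\ge1$ for which (10) holds at stage $m$. Taking traces in (10) bounds the correction term, and we get

$$\pm(\overline\rho-\rho)\preceq\frac U6S_m\preceq\frac U3\rho_m .$$

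Thus $\rho'\succeq0$ when $U=1$, and $\|\rho'\|_1\le1+U/3$ always. Replacing a nonpositive $\rho'$ by $I/d$ therefore moves the mean in trace distance by at most

$$\tfrac12\,\mathbb E\big[(2+U/3)\mathbf 1_{U>1}\big]\le2e^{-10d}.$$

The total bias is at most $\varepsilon/2+(3d+2)e^{-10d}\le\varepsilon$. Since $\phi(2p)\le\phi(p)/2$, the number of copies is $O(\sum_i\phi(d\eta_i))=O(\phi(\varepsilon))$. ∎

It remains to analyze the Gaussian measurement of [NZ26] on filtered copies.

*Proof of Lemma 9.1.* We may assume $k\le\lceil d^2/p\rceil$, since shrinking larger blocks to this size changes $\phi(p)$ by at most a factor of two.

In each block, apply the instrument with Kraus operators $K$ and $(I-K^\dagger K)^{1/2}$ to every copy. Keep the $t$ copies with the first outcome. Their unnormalized state is $\binom kt(1-\operatorname{Tr}\tau)^{k-t}\tau^{\otimes t}$. Apply weak Schur sampling to obtain a diagram $\lambda$ with $h$ rows.

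For a $d\times h$ standard complex Gaussian matrix $W$, the operator $\mathbb E(WW^\dagger)^{\otimes t}$ commutes with permutations and with all tensor powers of unitaries. It therefore acts on this Schur subspace as a scalar $c_\lambda$, which is positive because $W$ has rank $h$. Measure the POVM with density $\Pi_\lambda(WW^\dagger)^{\otimes t}/c_\lambda$ relative to the Gaussian law. Record $Z=WW^\dagger-hI$, with $Z=0$ and $h=0$ if $t=0$.

Fix a unit vector $x$ and $\theta<1$, and put $B=(I-\theta xx^\dagger)^{-1}$. Multiplying the Gaussian density by $(1-\theta)^he^{\theta\|W^\dagger x\|^2}$ gives the law of $B^{1/2}W$. Under this law, the POVM density averages to $\Pi_\lambda B^{\otimes t}$. Summing over $\lambda$ and $t$ shows that the outcome satisfies

$$\mathbb E\Big[(1-\theta)^he^{\theta\|W^\dagger x\|^2}\Big]=\big(1-\operatorname{Tr}\tau+\operatorname{Tr}(B\tau)\big)^k=\Big(1+\frac\theta{1-\theta}\,x^\dagger\tau x\Big)^k.\tag{11}$$

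Differentiating at $\theta=0$ gives $\mathbb EZ=k\tau$.

Use $N$ independent blocks. Put $n=Nk$, $\widetilde\tau=\frac1n\sum_jZ_j$, and $\Lambda=\sum_jh_j$, and assume $\|\tau\|\le p/d$. For $|\theta|\le1/2$, we have $\theta+\log(1-\theta)\ge-\theta^2$ and $\theta/(1-\theta)\le\theta+2\theta^2$. So (11) implies

$$\mathbb E\exp\Big(\theta n\,x^\dagger(\widetilde\tau-\tau)x-\theta^2(\Lambda+2np/d)\Big)\le1.\tag{12}$$

Apply Fact 4.6 with $\mu=kp$, and use $\min\{e\mu,4\sqrt\mu\}\le6\mu/\sqrt{1+\mu}$. This gives $\Lambda\le6np/\sqrt{1+kp}+s$, except with probability $e^{-s}$.

Set $g=1+d/\sqrt{1+kp}$, $\theta=1/(288g)$, and $s=11ud$. Apply Markov's inequality to (12) with both $\theta$ and $-\theta$, over the net in Fact 4.1. Except with probability $3e^{-s}\le e^{-10ud}$,

$$\|\widetilde\tau-\tau\|\le2\theta\Big(\frac{6gp}d+\frac sn\Big)+\frac{2(5d+s)}{\theta n}\le\frac p{24d}+\frac{54ud}{\theta n}.$$

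This is at most $up/(12d)$ once $n\ge Cd^2g/p=C\phi(p)$, for an absolute constant $C$. Rounding $n$ up to a multiple of $k$ adds $O(d^2/p)$ copies. ∎

**Statement on AI use.** This paper, including its proofs, was written by an AI system and has not been independently refereed.
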